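# Two-Sided Bounds on the Average Case Performance of Greedy Algorithms for the Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flaxman, Frieze and Vera showed that three greedy algorithms for uncapacitated facility location are not asymptotically optimal on $n$ uniformly random points in the unit square. Their theorem uses the $\ell_\infty$ distance, needs a common opening cost $f\gg(\log n)^{3/2}/\sqrt n$, and leaves the loss unspecified.

We strengthen it, assuming throughout that $f=o(n)$. For every norm on the plane, including the Euclidean norm, and for $\ell_\infty$ in every fixed dimension $d$, the algorithms are asymptotically optimal if and only if $f=o(n^{-1/d})$. In the original model, their approximation ratios lie between $1.00002$ and $1.405$ with high probability. For any norm in any fixed dimension, the ratios are below $1+1/d$ with high probability when $f\gg(\log n)^{1+1/d}n^{-1/d}$.

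**Keywords:** Approximation Algorithms, Probabilistic Analysis, Facility Location

## 1. INTRODUCTION

A worst-case guarantee leaves two questions about typical inputs unanswered. Does the algorithm still lose a constant factor? And is that factor smaller than the guarantee? We study both questions for greedy facility location.

An instance consists of a finite set $\mathcal X$ of cities in a normed space and an opening cost $f$. We must open facilities at a nonempty set $F\subseteq\mathcal X$ so as to minimize
$$c(F)=f|F|+\sum_{x\in\mathcal X}\operatorname{dist}(x,F).$$

Jain, Mahdian, Markakis, Saberi and Vazirani [6] gave greedy algorithms $H_1,H_2$ with guarantees $1.861$ and $1.61$. Mahdian, Ye and Zhang [10] gave a variant $H_3$ with guarantee $1.52$. Li [9] reached $1.488$ using LP rounding, and a recent preprint of Hajiaghayi, Mahdian and Mirrokni [5] attains the hardness threshold $1.463\ldots$ of Guha and Khuller [4].

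Less is known about random instances. Ahn, Cooper, Cornuéjols and Frieze [1] analyzed the LP relaxation of $k$-median, Silwal [15] proved concentration of the optimal cost, and Klootwijk and Manthey [7] studied a different heuristic on random shortest path metrics.

The closest work is that of Flaxman, Frieze and Vera [3]. They proved that $H_1,H_2,H_3$ lose some factor $1+\epsilon$ on random points in the $\ell_\infty$ unit square. We know of no later strengthening of their theorem. Its proof shows that a nearly optimal solution resembles a tiling by squares, and so depends on the norm. The proof of our main theorem needs no description of the optimum.

### 1.1 Random model

Fix a norm on $\mathbb R^d$. Let $B(z,t)$ be the closed ball of radius $t$ about $z$, let $V$ be the volume of the unit ball, and put $\varphi=V/(d+1)$. The cities are $n$ independent uniform points of $[0,1]^d$. Define $\alpha,m,\lambda$ by
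$$f=\varphi n(\alpha/2)^{d+1},\qquad m=\alpha^{-1},\qquad \lambda=n(\alpha/2)^d .$$
Thus $fn^{1/d}=\varphi\lambda^{1+1/d}$, and $m\to\infty$ exactly when $f=o(n)$.

The model of [3] is the $\ell_\infty$ plane with $\lambda/\log n\to\infty$. The condition $m\to\infty$ is implicit there, since the lower bound on the optimum discards a boundary strip of width $\alpha$.

Let $OPT$ be the optimal cost and $Z_i$ the cost obtained by $H_i$, with ties broken arbitrarily. We write **whp** for "with probability tending to 1".

**THEOREM 1.** *Suppose that $d=2$ and the norm is arbitrary, or that $d\ge1$ and lattice translates of the unit ball tile $\mathbb R^d$ (as for $\ell_\infty$). Let $i\in\{1,2,3\}$.*

*(a) For every $b>0$ there are $\epsilon,\gamma,m_0>0$ such that, whenever $f\ge bn^{-1/d}$ and $m\ge m_0$,*
$$\Pr[Z_i\ge(1+\epsilon)OPT]\ge1-e^{-\gamma m^d}.$$

*(b) If $f=o(n^{-1/d})$, then $Z_i/OPT\to1$ in probability.*

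**THEOREM 2.** *In the $\ell_\infty$ plane, if $m\to\infty$ and $\lambda/\log n\to\infty$, then* **whp**
$$Z_1,Z_2\ge1.00004\,OPT,\qquad Z_3\ge1.00002\,OPT.$$

Put $\delta=1$ for $H_1,H_2$ and $\delta=1.504$ for $H_3$, and let $r=\delta^{1/(d+1)}$.

**THEOREM 3.** *For every $d$ and every norm, if $m\to\infty$ and $\lambda/\log n\to\infty$, then* **whp**
$$\frac{Z_i}{OPT}\le1+\frac{1-(2r)^{-d}}{d}+o(1).$$
*In the plane this is $1.375+o(1)$ for $i=1,2$ and less than $1.405$ for $i=3$.*

We do not expect these constants to be sharp. We leave open whether $Z_i/OPT$ converges, and whether Theorem 1(a) holds for all norms when $d\ge3$.

### 1.2 Outline

Section 2 describes the algorithms and isolates the one property of them that our lower bounds use. Section 3 collects some simple estimates and proves Theorem 3.

Section 4 proves Theorem 1. We find a lattice with the property that any solution containing a large patch of it can be improved. We then show that random fluctuations force the algorithms to open such patches at a positive rate.

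Section 5 proves Theorem 2 by counting badly spaced pairs of facilities.

## 2. APPROXIMATION ALGORITHMS

Let $D(x)$ denote the current distance from $x$ to the nearest open facility.

**Algorithm $H_1$.** Time $t$ increases from $0$. An unconnected city $x$ offers $(t-\|x-z\|)_+$ to each closed facility $z$. A facility opens when its offers total $f$. City $x$ connects at the first time $t_x$ at which $D(x)\le t$, and then stops offering. The algorithm ends when all cities are connected.

**Algorithm $H_2$.** This is the same, except that a connected city $x$ offers $(D(x)-\|x-z\|)_+$ to $z$, and switches whenever a nearer facility opens.

**Algorithm $H_3$.** Run $H_2$ with opening cost $\delta f$. Then, while some facility would reduce the connection cost by more than $f$, open one giving the largest reduction.

The *first phase* means the whole of $H_1$ or $H_2$, or the run of $H_2$ inside $H_3$. Each $t_x$ pays exactly for the connection of $x$ and its accepted offers [6]. So if the first phase opens $k$ facilities, then
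$$\delta fk+\text{connection cost}=\sum_xt_x.\tag{1}$$

Define
$$\Phi_t(z)=\sum_{x\in\mathcal X}(t-\|x-z\|)_+,$$
and let $T(z)$ solve $\Phi_{T(z)}(z)=\delta f$. These are the potential funds and earliest opening time of [3]. The quantity $T(z)$ is also the radius of Mettu and Plaxton [12].

Call $F$ *seeded* if for every city $y$ there is $z\in F$ with
$$T(z)\le T(y)\quad\text{and}\quad\|z-y\|\le2T(y).$$

**LEMMA 1.** *The output of $H_i$ is seeded, and $t_y\le2T(y)$ for every city $y$.*

**Proof** Offers to $z$ at time $t$ total at most $\Phi_t(z)$, so $z$ cannot open before $T(z)$. Suppose that no facility within $2T(y)$ of $y$ is open once the events at time $T(y)$ have been processed. Then all cities in $B(y,T(y))$ are unconnected, and their offers open $y$, a contradiction. Both claims follow. □

Our lower bounds hold simultaneously for all seeded sets. They therefore survive any postprocessing that only adds facilities.

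## 3. AN UPPER BOUND

From now on we multiply all lengths and costs by $2/\alpha$. The cities lie in $\Omega=[0,L]^d$, where $L=2m$. Their density is $\lambda$, and
$$f=\lambda\varphi,\qquad\int_{\mathbb R^d}(t-\|x\|)_+\,dx=\varphi t^{d+1}.$$

### 3.1 Some simple lemmas

**LEMMA 2.** *Suppose that an event depends only on the cities in a region of at most $2/3$ of the volume of $\Omega$. Its probability is at most an absolute constant times its probability under a Poisson process of intensity $\lambda$.*

**Proof** Let $p$ be the volume fraction. Given the number $k$ of cities in the region, the two laws agree. The ratio of the probabilities of this number is
$$\frac{\Pr[\mathrm{Po}((1-p)n)=n-k]}{\Pr[\mathrm{Po}(n)=n]},$$
which is bounded by Stirling's formula. □

Divide a cube $Q$ into as few congruent subcubes of diameter at most $\eta$ as possible, and call them *cells*. We say that $Q$ is *$\eta$-regular* if the number of cities in each cell is $(1\pm\eta)\lambda$ times its volume. In that case, for any box $W\subseteq Q$ with sides at least $1$ and any 1-Lipschitz $h=O(1)$,
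$$\sum_{x\in\mathcal X\cap W}h(x)=\lambda\int_Wh+O(\eta\lambda\operatorname{vol}W).\tag{2}$$

**LEMMA 3.** *If $m\to\infty$ and $\lambda/\log n\to\infty$, then* **whp** *$\Omega$ is $\eta$-regular for some $\eta=o(1)$. In that case, uniformly for $z\in\Omega$ and bounded $t$:*

*(i) $\Phi_t(z)\le(t^{d+1}+o(1))f$, with equality if $B(z,t)\subseteq\Omega$.*

*(ii) $T(z)=O(1)$, and $T(z)=r+o(1)$ if $B(z,r+1)\subseteq\Omega$.*

*Moreover, only $o(n)$ cities lie within any fixed distance of $\partial\Omega$.*

**Proof** Choose $\eta\to0$ with $\eta^{d+2}\lambda/\log n\to\infty$, and apply Chernoff's bound to each of the at most $n$ cells. The rest follows from (2). For $T(z)=O(1)$, note that a fixed positive fraction of $B(z,t/2)$ lies in $\Omega$. □

For the rest of this section we assume the conclusions of Lemma 3.

### 3.2 An upper bound on $Z_i$

Let $U_t=\{x:t_x>t\}$. Every $z\in\mathcal X$ satisfies
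$$\sum_{x\in U_t}(t-\|x-z\|)_+\le\delta f,$$
the sum being zero if $z$ is already open. Summing over $z$ gives $\sum_{x\in U_t}\Phi_t(x)\le\delta fn$. Hence, for $r\le t\le2r$,
$$|U_t|\le\big((r/t)^{d+1}+o(1)\big)n.$$
By Lemmas 1 and 3, all $t_x$ are bounded, and all but $o(n)$ are at most $2r+o(1)$. Therefore
$$\frac1n\sum_xt_x\le r+\int_r^{2r}(r/t)^{d+1}dt+o(1)=r+\frac{r(1-2^{-d})}d+o(1).\tag{3}$$
By (1), this bounds $Z_1/n$ and $Z_2/n$.

For $H_3$ we adapt the analysis of greedy augmentation in [2, 4, 10]. Suppose that the current connection cost is $\Gamma n$. The reduction obtained by opening $z$, averaged over $z\in\mathcal X$, is
$$\frac1n\sum_x\Phi_{D(x)}(x)\ge(\Gamma^{d+1}-o(1))f,$$
by Lemma 3 and Jensen's inequality. So each step reduces $\Gamma$ by at least $(1-o(1))\max\{1,\Gamma^{d+1}\}f/n$, and at termination $\Gamma\le1+o(1)$.

Consider the concave function
$$\Psi(\Gamma)=\int_0^\Gamma\min\{1,s^{-d-1}\}\,ds.$$
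Each step reduces $\Psi$ by at least $(1-o(1))f/n$, and at termination $\Gamma=\Psi(\Gamma)+o(1)$. If the first phase ends with $k$ facilities and connection cost $\Gamma_0n$, then
$$\frac{Z_3}n\le\frac{fk}n+\Psi(\Gamma_0)+o(1)\le\frac{fk}n+\Psi(r)+\frac{\Gamma_0-r}{\delta}+o(1).$$
Since $\Psi(r)=1+(1-r^{-d})/d$, equations (1) and (3) bound this by $1+(1-(2r)^{-d})/d+o(1)$.

### 3.3 Lower bound on OPT

We use the dual solution of [3]. Fix $s<1$. For large $n$ we have $\Phi_s(z)\le f$ for all $z$. So a facility $z$ serving a set $Y$ of cities incurs cost $f+\sum_{x\in Y}\|x-z\|\ge s|Y|$. Thus $OPT\ge(1-o(1))n$, which proves Theorem 3. □

In the $\ell_\infty$ plane, open a city near each point of a square grid of spacing 2. By (2), the opening cost is $(1/3+o(1))n$ and the connection cost is $(2/3+o(1))n$. So in that case, as in [3],
$$OPT=(1+o(1))n.\tag{4}$$

## 4. PROOF OF MAIN THEOREM

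### 4.1 A lattice that good solutions avoid

Set $\Delta=1.51$ and $a=\Delta^{1/(d+1)}$, so that $a>r$.

#### 4.1.1 Choosing the lattice

Let $\Lambda_0$ be a lattice with minimum distance at least 2 and covolume $A$. Let $v(s)$ be the volume of the part of $\mathbb R^d/\Lambda_0$ at distance more than $s$ from $\Lambda_0$. Thus $v(s)=A-Vs^d$ for $s\le1$. Put $C=\int_0^\infty v(s)\,ds$ and
$$g=\int_0^1\min\{Vs^d,v(s)\}\,ds=A-\varphi-\frac{dA}{d+1}\Big(\frac A{2V}\Big)^{1/d}.$$

**LEMMA 4.** *For the norms of Theorem 1, we can choose $\Lambda_0$ so that*
$$A-\varphi-(\kappa-1)g>\frac{d\varphi\kappa}{\Delta}\qquad\text{for all }\kappa\le\kappa_0:=\Big(\frac{\Delta C}{d\varphi}\Big)^{d/(d+1)}.\tag{5}$$

**Proof** By monotonicity it suffices to check the inequality at a single $\kappa\ge\kappa_0$.

If the unit ball tiles, take the tiling lattice. Then $A=V$, $C=d\varphi$ and $\kappa_0=\Delta^{d/(d+1)}\in(1,2)$. At $\kappa_0$, inequality (5) becomes
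$$(2-\kappa_0)+(\kappa_0-1)2^{-1/d}>\kappa_0^{-1/d},$$
which holds by strict convexity of $\kappa^{-1/d}$.

In the plane we use Minkowski's inscribed hexagon construction [13]. Since (5) is homogeneous in the unit of area, we may take $V=1$. By continuity there are $u_1,u_2$ with $\|u_1\|=\|u_2\|=\|u_1-u_2\|=1$. Let $\Lambda_0=2\mathbb Zu_1+2\mathbb Zu_2$.

Every nonzero vector of $\Lambda_0/2$ equals $ju+ku'$, where $j\ge k\ge0$, $j\ge1$, and $u,u'$ are adjacent vertices of the hexagon $\pm u_1,\pm u_2,\pm(u_1-u_2)$. Its norm is at least $(j+k)\|u\|-k\|u'-u\|=j$. So $\Lambda_0$ has minimum distance 2. The hexagon has area $3A/4$ and lies in the unit ball, so $1\le A\le4/3$.

We next bound $C$. Translates of the triangle $0,2u_1,2u_2$ and of its negative tile the plane. Let $N_s$ be the part of this triangle at distance more than $s$ from all three vertices. The unit balls about the vertices cover its boundary, so the interiors of the other balls of the packing miss the triangle. Hence
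$$2\operatorname{area}N_1=A-1,\qquad v(s)\le2\operatorname{area}N_s.$$

The centroid $o$ is within $4/3$ of each vertex. Let $1\le s<4/3$, $x\in N_s$ and $4-3s\le\theta\le1$. The point $o+(x-o)/\theta$ cannot be within distance 1 of a vertex, since $x$ would then be within $\theta+\frac43(1-\theta)\le s$ of that vertex. So as $\theta$ decreases from 1, this point never meets the boundary and stays in $N_1$. It follows that $v(s)\le(4-3s)^2(A-1)$, and
$$C\le A-\frac13+\frac{A-1}9.$$
Since $(5A-2)^2/A^3$ is largest at $A=6/5$,
$$\kappa_0^3\le\frac{\Delta^2(5A-2)^2}9\le\frac{250}{243}\Delta^2A^3<\Big(\frac{4A}3\Big)^3.$$

At $\kappa=4A/3$, the left side of (5) minus the right side is
$$G(A)=\Big(2-\frac{4A}3\Big)\Big(A-\frac13\Big)+\Big(\frac{4A}3-1\Big)\frac{\sqrt2}3A^{3/2}-\frac{8A}{9\Delta}.$$
On $[1,4/3]$ we have
$$G''(A)=-\frac83+\frac{\sqrt2}3\Big(5A^{1/2}-\frac34A^{-1/2}\Big)<0.$$
Finally $G(1)>0.012$ and $G(4/3)>0.001$, so $G>0$ throughout. □

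This is the only use of the hypothesis on the norm.

#### 4.1.2 Comparison with the best periodic solution

Call a finite union $\Pi$ of cosets of a lattice *periodic*. Let $\rho(\Pi)$ be its density and $\Gamma(\Pi)$ the spatial mean of $\operatorname{dist}(x,\Pi)$. Define
$$q=\inf_\Pi\rho(\Pi)^{1/d}\,\Gamma(\Pi),$$
a form of Zador's quantization constant [16]. It is positive, because at most a fraction $\rho(\Pi)Vs^d$ of space lies within $s$ of $\Pi$.

The function $\varphi\rho+q\rho^{-1/d}$ attains its minimum $e^*$ only at $\rho^*=(q/(d\varphi))^{d/(d+1)}$, where $q(\rho^*)^{-1/d}=d\varphi\rho^*$.

Let $\Lambda=a\Lambda_0$, which has density $\rho_0=1/(a^dA)$, and put
$$\ell(\rho)=\Delta\big(\rho_0(A-\varphi)-(\rho-\rho_0)g\big).$$
We will see that $\ell(\rho)$ is a lower bound on the mean connection cost of a solution of density $\rho$ that contains $\Lambda$.

Taking $\Pi=\Lambda_0$ gives $q\le CA^{-1-1/d}$, so $\rho^*/\rho_0\le\kappa_0$. By (5), $\ell(\rho^*)>q(\rho^*)^{-1/d}$. Consequently there is $\beta>0$ with
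$$\varphi\rho+\max\{q\rho^{-1/d},\ell(\rho)\}\ge e^*+2\beta\qquad\text{for all }\rho>0.\tag{6}$$
Indeed, the left side is continuous, exceeds $e^*$ everywhere, and tends to infinity at both ends.

By dilating a periodic set that nearly attains $q$, fix $\Pi$ with
$$\varphi\rho(\Pi)+\Gamma(\Pi)\le e^*+\beta.\tag{7}$$

#### 4.1.3 A local improvement

Fix $R\ge5$ so that every point of space is within $R-1$ of both $\Lambda$ and $\Pi$. Let $W\subset W'\subset W''\subset Q$ be concentric cubes, each of the last three containing the $R$-neighborhood of its predecessor. We take $W$ half-open of side $K$, and the others of side $K+O(1)$. Implicit constants below do not depend on $K$, $\eta$ or $\lambda$.

**LEMMA 5.** *The following holds for sufficiently small $\eta$ and sufficiently large $K$. Suppose that $Q$ is $\eta/4$-regular and that $F$ has a facility within $\eta$ of every point of $\Lambda\cap W''$. Then $c(F)$ can be reduced by at least $f$ by changes inside $Q$. The reductions from disjoint translates of this configuration add.*

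**Proof** Close $S=F\cap W$. Open a city within $\eta$ of each point of $\Pi\cap W''$, and serve all cities of $W'$ from these. By (2) and (7), the new openings and connections cost at most
$$\lambda K^d\big(e^*+\beta+O(\eta+1/K)\big).\tag{8}$$

Every point of $W'$ is at distance less than $R$ from $F$. If $x\notin W'$ and $z\in W$, apply this to the point at distance $R$ from $z$ on the segment $zx$. We get $\operatorname{dist}(x,F)<\|x-z\|$. So no city outside $W'$ loses its nearest facility. This also shows that the changes can be made simultaneously in disjoint cubes.

It remains to bound the old cost. Put $\rho=|S|/K^d$ and $\Gamma=K^{-d}\int_W\operatorname{dist}(x,F)\,dx$. On $W$ we have $\operatorname{dist}(x,S)=\operatorname{dist}(x,F)$, except in a boundary layer of bounded width where both are $O(1)$. Applying the definition of $q$ to $S+K\mathbb Z^d$ gives
$$\Gamma\ge q\rho^{-1/d}-O(1/K).$$

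For a second bound, let $D_0(x)=\min\{a,\operatorname{dist}(x,\Lambda)\}$. Its spatial mean is $\Delta\rho_0(A-\varphi)$. A ball of radius $s<a$ projects injectively to $\mathbb R^d/\Lambda$, so for every $z$,
$$\int(D_0(x)-\|x-z\|)_+\,dx=\int_0^a\operatorname{vol}\{x\in B(z,s):\operatorname{dist}(x,\Lambda)>s\}\,ds\le\Delta g.$$
Select one facility within $\eta$ of each point of $\Lambda\cap W''$, and let $S_1$ consist of the unselected members of $S$. Then $|S_1|\le(\rho-\rho_0+O(1/K))K^d$, and
$$\operatorname{dist}(x,S)\ge D_0(x)-\eta-\sum_{z\in S_1}(D_0(x)-\|x-z\|)_+.$$
Integrating over $W$ gives $\Gamma\ge\ell(\rho)-O(\eta+1/K)$.

By (2) and (6), the old openings and connections in $W$ cost at least $\lambda K^d(e^*+2\beta-O(\eta+1/K))$. For small $\eta$ and large $K$, this exceeds (8) by at least $\lambda\varphi=f$. □

### 4.2 The greedy algorithms open patches of the lattice

Fix $\eta$ and $K$ as in Lemma 5, with $\eta<\min\{a-r,1/2\}$. Call $Q$ *planted* if it is $\eta/4$-regular and there is $t<r$ such that, for every $p\in\Lambda\cap W''$,
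$$\begin{aligned}\Phi_t(y)&>\delta f&&\text{whenever }\|y-p\|\le\eta/4,\\ \Phi_t(z)&<\delta f&&\text{whenever }\eta<\|z-p\|\le2r+\eta/4.\end{aligned}\tag{9}$$
This event depends only on $\mathcal X\cap Q$.

Suppose that $Q$ is planted and $F$ is seeded. Regularity supplies a city $y\in B(p,\eta/4)$, and $T(y)<t$. So some $z\in F$ has $T(z)<t$ and $\|z-p\|\le2r+\eta/4$. By (9), $\|z-p\|\le\eta$. Thus Lemma 5 applies.

**LEMMA 6.** *There are $\lambda_1,c_1>0$ such that, under a Poisson process of any intensity $\lambda\ge\lambda_1$, the cube $Q$ is planted with probability at least $c_1$.*

**Proof** Let $M$ be a large constant. For each $p\in\Lambda\cap W''$, add a Poisson number of uniform points to $B(p,\eta/4)$, with mean $M\sqrt\lambda$. Denote the resulting law by $\Pr'$ and its expectation by $\mathbf E'$. For large $\lambda$ its intensity is at most $2\lambda$. Define $t$ by
$$ft^{d+1}+M\sqrt\lambda\,(t-5\eta/8)=\delta f.$$
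Then $t<r$, and $t\to r$ as $\lambda\to\infty$.

For $y$ as in (9), each point added near $p$ contributes at least $t-\eta/2$ to $\Phi_t(y)$. For $z$ as in (9), all lattice points are at distance more than $\eta$ from $z$, and $B(z,t)$ meets at most one of the small balls. Each added point therefore contributes at most $t-3\eta/4$. Hence
$$\mathbf E'\Phi_t(y)\ge\delta f+\frac{M\eta\sqrt\lambda}8,\qquad\mathbf E'\Phi_t(z)\le\delta f-\frac{M\eta\sqrt\lambda}8.$$

Let $\xi(z)=\lambda^{-1/2}(\Phi_t(z)-\mathbf E'\Phi_t(z))$, computed from the points in $Q$. It has bounded variance. For $k\ge2$, the $k$th cumulant of $\xi(z)-\xi(z')$ has absolute value at most
$$2\lambda^{1-k/2}\operatorname{vol}(Q)\,\|z-z'\|^k.$$
So $\mathbf E'|\xi(z)-\xi(z')|^{2d}\le C_1\|z-z'\|^{2d}$. Kolmogorov's criterion [14, Theorem I.2.1] converts such a bound, with exponent greater than $d$, into $\mathbf E'\sup_Q|\xi|\le C_2$. Here $C_1$ and $C_2$ do not depend on $M$ or $\lambda$.

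Take $M>32C_2/\eta$. By Markov's inequality, (9) has $\Pr'$-probability at least $3/4$. Regularity has $\Pr'$-probability tending to 1, because the number of cells is fixed. So $\Pr'[Q\text{ planted}]\ge1/2$ for large $\lambda$.

The likelihood ratio of Poisson intensity $\lambda+h$ against intensity $\lambda$ has second moment $\exp(\int h^2/\lambda)$. In our case this is
$$C_3=\exp\Big(\frac{|\Lambda\cap W''|\,M^2}{V(\eta/4)^d}\Big),$$
which is independent of $\lambda$. Cauchy–Schwarz gives $\Pr[Q\text{ planted}]\ge1/(4C_3)$. □

### 4.3 Completing the proof

**Proof of Theorem 1(a)** First suppose that $\lambda\ge\lambda_1$. Place $\Theta(m^d)$ disjoint translates of $Q$ in one half of $\Omega$, translating the lattice along with each cube. Under the Poisson law they are planted independently. By Lemma 6, Chernoff's bound and Lemma 2, there are $c_2,\gamma>0$ such that at least $c_2m^d$ cubes are planted, with probability at least $1-e^{-\gamma m^d}$. Lemmas 1 and 5 then give
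$$Z_i\ge OPT+c_2m^df.$$
Opening one city in each occupied cube of a unit grid shows that $OPT=O(m^df+n)=O(m^df)$ always. The claim follows.

Now suppose that $\lambda<\lambda_1$. The hypothesis on $f$ gives $\lambda\ge\lambda_0(b)>0$. Multiply lengths and costs by a further factor $\lambda_1/\lambda$. The opening cost becomes $\lambda_1\varphi$, and the density becomes some $\lambda'\in[\lambda_0^{d+1}/\lambda_1^d,\lambda_1]$.

Define planted cubes using the parameter $\lambda_1$. Their deterministic consequences are unchanged. A planted cube has at most $N=2\lambda_1\operatorname{vol}Q$ cities. Comparing Poisson densities, its probability at intensity $\lambda'$ is at least $(\lambda'/\lambda_1)^Nc_1$. This is bounded away from zero, so the same argument applies. □

**Proof of Theorem 1(b)** Return to the original units. Call a city *isolated* if no other city lies within $2\delta f$ of it. The expected number of other cities is $O(n^2f^d)=o(n)$, so **whp** $n-o(n)$ cities are isolated. Each costs at least $f$ in any solution, and so $OPT\ge(1-o(1))nf$.

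An isolated city $x$ has $T(x)=\delta f$, and by the proof of Lemma 1 it opens in the first phase. Also $t_x\le\delta f$ for every city $x$, because of its offer to itself. By (1),
$$Z_i\le\delta fn-(\delta-1)f(n-o(n))=(1+o(1))nf.\qquad\square$$

## 5. AN EXPLICIT LOWER BOUND

We now work in the $\ell_\infty$ plane and assume the conclusions of Lemma 3. Two ideas here come from [3]: the comparison with a torus, and the use of two early facilities whose spacing does not fit a tiling. We use a correlation inequality to bring the two facilities closer together, and we measure the resulting loss directly.

### 5.1 The cost of a badly spaced pair

For a finite $F\subset\Omega$, let $N_s(x)=|F\cap B(x,s)|$, and define the *penalty*
$$\pi(x)=\int_0^1(N_s(x)-1)_+\,ds+\int_1^\infty\mathbf 1[N_s(x)=0]\,ds.$$
We have $\varphi|F|\ge\int_\Omega\int_0^1N_s\,ds\,dx$ and $\operatorname{dist}(x,F)=\int_0^\infty\mathbf 1[N_s(x)=0]\,ds$. Since $N+\mathbf 1[N=0]=1+(N-1)_+$,
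$$\varphi|F|+\int_\Omega\operatorname{dist}(x,F)\,dx\ge L^2+\int_\Omega\pi.\tag{10}$$

Suppose that $y'-y=(w,h)$, where $w=4+2\theta$, $0<\theta<1$ and $|h|<2$. Let $\mathcal R(y,y')$ be the rectangle of points whose abscissa is between those of $y$ and $y'$, and whose height is within 1 of both.

**LEMMA 7.** *Let $p(\theta)=\min\{\theta,1-\theta\}^2/3$. If $y,y'\in F$, then*
$$\int_{\mathcal R(y,y')}\pi\ \ge\ \omega(w,h):=2p(\theta)\int_0^1(1-\tau)(2-2\tau-|h|)_+\,d\tau.$$

**Proof** Let the two abscissae be $0$ and $w$. Call a facility *intermediate* if its abscissa is in $(0,w)$. For $\tau\in(0,1)$, put
$$s_-=1-\frac{(1-\theta)\tau}3,\qquad s_+=1+\frac{\theta\tau}2.$$
Changing variables in $\pi$, the penalty on the row $[0,w]\times\{u\}$ is at least $\int_0^1P(u,\tau)\,d\tau$, where
$$P(u,\tau)=\frac{1-\theta}3\int_0^w(N_{s_-}(x,u)-1)_+\,dx+\frac\theta2\int_0^w\mathbf 1[N_{s_+}(x,u)=0]\,dx.$$

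Fix $\tau$. Let $J$ be the interval of heights within $s_-$ of both $y$ and $y'$, which has length $(2s_--|h|)_+$. There are three cases for $u\in J$.

1. *At least two intermediate facilities have height within $s_-$ of $u$.* Their squares of radius $s_-$ meet the line of the row in two intervals of length $2s_-$. The squares about $y,y'$ cover $[0,s_-]$ and $[w-s_-,w]$. If both intervals lie in $[0,w]$, the first integral is at least $6s_--w=2(1-\theta)(1-\tau)$. Otherwise one of them covers an end interval, and the integral is at least $s_-\ge1-\tau$.

2. *At most one intermediate facility has height within $s_+$ of $u$.* At radius $s_+$, the non-intermediate facilities together cover at most length $s_+$ at each end of the row. So the second integral is at least $w-4s_+=2\theta(1-\tau)$.

3. *Neither condition holds.*

In cases 1 and 2 we get $P(u,\tau)\ge2p(\theta)(1-\tau)$.

In case 3, some intermediate facility has height in $(u+s_-,u+s_+]$ or in $[u-s_+,u-s_-)$. Consider the first possibility. List the intermediate facilities higher than $\min J+s_-$ in increasing order of height. Since $|J|\le2s_-$, all of them are higher than $u-s_-$. Since case 1 fails, at most one has height at most $u+s_-$. So one of the first two has height in $(u+s_-,u+s_+]$.

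The list does not depend on $u$, so this confines $u$ to a set of measure at most $2(s_+-s_-)$. The second possibility is symmetric. Cases 1 and 2 therefore occupy measure at least
$$2s_--|h|-4(s_+-s_-)=2-2\tau-|h|.$$
Integrating over $\tau$ proves the lemma. □

### 5.2 Counting pairs

Let $r_1=1.01$ if $\delta=1$ and $r_1=1.146$ if $\delta=1.504$. In both cases $r_1>r$. Give the cities independent uniform labels. The *key* of $z$ is the pair $(\min\{T(z),r_1\},\text{label of }z)$, ordered lexicographically.

Call $y$ a *seed* if it has the least key among the cities of $B(y,2r_1)$. This is a version of Matérn's thinning [11] with dependent marks. Being a seed depends only on the cities within $3r_1$, and distinct seeds are more than $2r_1$ apart.

We use two standard facts about Poisson processes [8]. By Mecke's formula, the intensity of points, or pairs, with a given property is $\lambda$, or $\lambda^2$, times the probability of the property when those points are inserted. By Harris's inequality, decreasing events are positively correlated.

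**LEMMA 8.** *For a Poisson process of intensity $\lambda\to\infty$ on the plane, seeds have intensity $\nu\ge(1-o(1))/(36r_1^2)$. Pairs of seeds at distance more than $4r_1$ have intensity at least $\nu^2$.*

**Proof** Insert a city at the origin. Identify opposite sides of $[-3r_1,3r_1]^2$, and compute keys on the resulting torus. Keys within $2r_1$ of the origin are unchanged. So if the origin has the least key on the torus, it is a seed in the plane. A nonempty torus has exactly one least key. Mecke's formula and symmetry therefore give $36r_1^2\nu\ge1-o(1)$.

Next insert $y,y'$ with $\|y-y'\|>4r_1$. Condition on the labelled cities in $B(y,r_1)$ and $B(y',r_1)$, which fixes the keys of $y$ and $y'$. Adding a city elsewhere creates a competitor and can only lower other keys. So both seed events are decreasing in the remaining cities, and Harris's inequality applies.

The conditional probability that $y$ is a seed depends only on the contents of $B(y,r_1)$, because $B(y',r_1)$ misses $B(y,3r_1)$. The same holds with $y$ and $y'$ exchanged. These two contents are independent, so taking expectations gives the product bound. □

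### 5.3 Proof of Theorem 2

Let $F$ be seeded, and let $y$ be a seed at distance at least 4 from $\partial\Omega$. Then $T(y)<r_1$. So some $z\in F\cap B(y,2r_1)$ has $T(z)\le T(y)$, and the minimality of the key of $y$ forces equality.

Almost surely this implies $\|y-z\|\le3\eta$, with $\eta$ as in Lemma 3. Otherwise, regularity supplies a third city $x$ with $\|x-y\|<T(y)=T(z)<\|x-z\|$. The value $T(z)$ is then determined by the cities other than $x$, and the equation $\Phi_{T(z)}(y)=\delta f$ prescribes $\|x-y\|$. This has probability zero for each triple of cities.

We may therefore move these facilities onto their seeds, increasing the cost by at most $o(n)$. Let $\pi$ be the penalty of the resulting set. Distances to it are bounded on $\Omega$ by Lemma 3, so (2) and (10) give
$$c(F)\ge n+\lambda\int_\Omega\pi-o(n).\tag{11}$$

Let $\Sigma$ be the sum of $\omega(w,h)$ over pairs of seeds $y$ and $y'=y+(w,h)$ such that $4r_1<w<6$, $|h|<2$, and $y$ is at distance at least 10 from $\partial\Omega$.

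No point is interior to more than two of the rectangles $\mathcal R(y,y')$. To see this, consider the seeds at vertical distance less than 1 from the point. Their abscissae differ by more than 2, so the members of a counted pair are at most two places apart in horizontal order. At most three such pairs straddle the point. If the consecutive pair is counted, then the other two have width more than 6.

Lemma 7 now gives $\int_\Omega\pi\ge\Sigma/2$. With $\theta_0=2r_1-2$,
$$\int_{4r_1}^6\int_{-2}^2\omega(w,h)\,dh\,dw=4\int_{\theta_0}^1p(\theta)\,d\theta=\frac{1-4\theta_0^3}9.$$

Split $\Sigma$ according to whether $y$ lies in the left or right half of $\Omega$. Under the Poisson law, each part is a sum over unit squares of bounded variables with bounded dependence range. Its variance is therefore $O(L^2)$. For large $L$, each part depends on at most $2/3$ of $\Omega$. Lemma 8, Chebyshev's inequality and Lemma 2 show that **whp**
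$$\Sigma\ge(1-o(1))\frac{L^2}{(36r_1^2)^2}\cdot\frac{1-4\theta_0^3}9.$$
Combining this with (4), (11) and Lemma 1,
$$\frac{Z_i}{OPT}\ge1+\frac{1-4\theta_0^3}{23328\,r_1^4}-o(1).$$
The fraction on the right exceeds $4.1\cdot10^{-5}$ when $r_1=1.01$, and exceeds $2.2\cdot10^{-5}$ when $r_1=1.146$. □
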